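\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem*{assump}{Assumptions}
\newtheorem*{com}{Comments on the assumptions}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}

\title{An elementary proof of the sequential limit theorem for a mixed
fractional Black--Scholes model with random effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

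\noindent\textbf{Abstract}
Chebli, Fathallah and Slaoui estimate the Hurst index and the two noise
coefficients of a mixed fractional Black--Scholes model from $N$ trajectories
with random drifts, each observed over $n$ steps. Their main theorem states
that, for $H\in(\frac12,\frac34)$, the error multiplied by $\sqrt N$ tends to a
Gaussian law $\mathcal N(0,J\Sigma J^\top)$ as $n\to\infty$ and then
$N\to\infty$. We give a short proof, valid for all $H\in(\frac12,1)$. The
estimator factors through a linear map that removes the random effects. It
follows that $J\Sigma J^\top$ is the zero matrix, and that the theorem reduces
to a variance bound for one trajectory. No ergodic theorem, central limit theorem
or delta method is used. As complements, we show that the limit persists when $n$
and $N$ grow together if and only if $N=o(n^{4-4H})$, and we derive the uniform
consistency and asymptotic normality of the associated estimator of the random
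effects distribution.

\medskip
\noindent\textbf{Keywords:} mixed fractional Brownian motion; random effects;
method of moments; sequential limits; Chebyshev interpolation.

\section{Introduction}

Many observed time series combine rapid uncorrelated fluctuations with
correlations that decay slowly. The mixed fractional Brownian motion (mfBm) of
Cheridito \cite{Ch} describes both features by adding a Brownian motion and an
independent fractional Brownian motion. When several subjects are observed, a
random drift can account for the differences between them, while the parameters
of the noise remain common to the population.

We study the model of Chebli, Fathallah and Slaoui \cite{CFS}, in which subject
$i$ follows
\[
dX^i_t=\phi_iX^i_t\,dt+X^i_t\,dM^i_t,\qquad X^i_0=1,\qquad
M^i=\sigma B^i+\gamma B^{H,i}.
\]
Here $\sigma,\gamma>0$, the $B^i$ are Brownian motions, the $B^{H,i}$ are
fractional Brownian motions of index $H\in(\frac12,1)$, and the unobserved
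effects $\phi_i$ have a common distribution function $F$. All these random
objects are independent. As in \cite{CFS}, we work with the logarithms
\begin{equation}\label{model}
Y^i_t:=\log X^i_t=\theta_it+M^i_t,\qquad \theta_i:=\phi_i-\tfrac12\sigma^2,
\end{equation}
sampled with a fixed step $h>0$. The unknowns are
$\Theta=(H,\gamma^2,\sigma^2)^\top$ and $F$.

For one trajectory with a deterministic drift, Kukush, Lohvinenko, Mishura and
Ralchenko \cite{KLMR} built moment estimators from four statistics of the
increments and obtained their strong consistency from the ergodic theorem.
Ralchenko and Yakovliev \cite{RY} studied asymptotic normality in that setting.
In \cite{CFS}, such statistics are averaged over $N$ subjects to produce an
estimator $\widehat\Theta_{n,N}$. Theorem~1 of that paper asserts that
\begin{equation}\label{goal}
\sqrt N\,\big(\widehat\Theta_{n,N}-\Theta\big)\xrightarrow{d}
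\mathcal N\big(0,J\Sigma J^\top\big)
\qquad\text{as }n\to\infty\text{ and then }N\to\infty,
\end{equation}
for $H\in(\frac12,\frac34)$ and $\E[\phi_1^4]<\infty$, with explicit matrices $J$
and $\Sigma$. The proof given there is the only one we know of. It uses the
ergodic theorem, the Breuer--Major theorem and the Cram\'er--Wold device within
each subject, then the multivariate central limit theorem across subjects, and
finally the delta method. The restriction $H<\frac34$ comes from the
Breuer--Major theorem.

Our contribution is an observation that makes all these tools unnecessary. As
$n\to\infty$, the random effects move the four statistics along a single
direction $\cH$, and the function defining the estimator is constant along $\cH$.
Hence the error already tends to zero for each fixed $N$. For the same reason
$J\cH=0$, and since $\Sigma$ is a multiple of $\cH\cH^\top$, \emph{the covariance
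matrix in \eqref{goal} is zero for all values of the parameters}. This is not
noted in \cite{CFS}. We prove \eqref{goal} with the same estimator, normalization
and matrices, for all $H\in(\frac12,1)$. The only probabilistic input is a weak
form of the law of large numbers used in \cite{KLMR,CFS}, which we prove by the
classical variance argument.

Removing individual effects by centering is a familiar device for panel data, and
the bias that it creates in sample autocovariances is well understood; see Okui
and Yanagi \cite{OY} and, under long memory, Hosking \cite{Ho}. Computing this
bias tells us exactly when \eqref{goal} holds with $n$ and $N$ growing together.
We also apply the theorem to the estimator of $F$ in \cite{CFS}, a plug-in
version of the interpolation estimator of Helali and Slaoui \cite{HS}.

Section~\ref{prelim} fixes the notation. Section~\ref{estim} defines the
estimators and states the results, and Section~\ref{concl} concludes. The proofs
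are collected in Section~\ref{proofs}, and two classical facts are stated in the
Appendix. The whole proof of the main theorem is in Subsections~\ref{pf1}
and~\ref{pf2}; the later subsections concern only the complements.

\section{Preliminaries, notation and assumptions}\label{prelim}

\subsection{Increments of the mfBm}

The process $M=\sigma B+\gamma B^H$ is centered and Gaussian, with stationary
increments and variance $v(t)=\sigma^2t+\gamma^2t^{2H}$. Two adjacent increments
of length $t$ therefore have covariance
\begin{equation}\label{adj}
\E\big[M_t(M_{2t}-M_t)\big]=\tfrac12v(2t)-v(t)=\gamma^2t^{2H}\big(2^{2H-1}-1\big).
\end{equation}
The sequence $e_k:=M_{(k+1)h}-M_{kh}$ is stationary, and for $k\ge1$
\begin{equation}\label{rho}
\rho(k):=\E[e_0e_k]
=\tfrac12\gamma^2h^{2H}\big((k+1)^{2H}-2k^{2H}+(k-1)^{2H}\big).
\end{equation}
By Taylor's formula $\rho(k)=O(k^{2H-2})$, so $\rho(k)\to0$ for every $H<1$.

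\subsection{Notation and assumptions}

We write $\log_2^+x=\log_2x$ for $x>0$ and $\log_2^+x=0$ otherwise. We put
$D_z:=h^{2z}(2^{2z-1}-1)$ and denote by $D'_z$ its derivative in $z$. The
Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the supremum norm on $[-1,1]$.
We say that $Z_{n,N}\xrightarrow{d}Z$ \emph{sequentially} if, for each $N$,
$Z_{n,N}$ converges in distribution to some $Z_N$ as $n\to\infty$, and
$Z_N\xrightarrow{d}Z$ as $N\to\infty$.

\begin{assump}\
\begin{enumerate}
\item[(A1)] $\E[\phi_1^4]<\infty$.
\item[(A2)] $F$ has a density $f$ supported on $[-1,1]$, and $F\in C^2([-1,1])$.
\end{enumerate}
\end{assump}

\begin{com}
Both are taken from \cite{CFS}. We need (A1) only so that the matrices in
\eqref{goal} are defined, and (A2) only for the estimation of $F$.
\end{com}

\section{Estimation procedure}\label{estim}

\subsection{Estimation of the fixed parameters}

Let $\Delta Y^i_k:=Y^i_{(k+1)h}-Y^i_{kh}$. The statistics of subject $i$ are
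\begin{align*}
\widehat\theta_i&:=\frac1{nh}\sum_{k=0}^{n-1}\Delta Y^i_k,&
\xi^i_n&:=\frac1n\sum_{k=0}^{n-1}(\Delta Y^i_k)^2,\\
\eta^i_n&:=\frac1n\sum_{k=0}^{n-1}\Delta Y^i_k\,\Delta Y^i_{k+1},&
\zeta^i_n&:=\frac1n\sum_{k=0}^{n-1}(\Delta Y^i_k+\Delta Y^i_{k+1})
(\Delta Y^i_{k+2}+\Delta Y^i_{k+3}).
\end{align*}
Set $U^i_n:=(\widehat\theta_i^{\,2},\xi^i_n,\eta^i_n,\zeta^i_n)^\top$ and
$\bar U_{n,N}:=\frac1N\sum_{i=1}^NU^i_n$. The estimator defined in
\cite[(3.9)--(3.11)]{CFS} is
\begin{equation}\label{est}
\widehat\Theta_{n,N}:=G\big(Q\,\bar U_{n,N}\big),\qquad
Q=\begin{pmatrix}q_1\\q_2\\q_3\end{pmatrix}
:=\begin{pmatrix}-h^2&1&0&0\\-h^2&0&1&0\\-4h^2&0&0&1\end{pmatrix},
\end{equation}
where $G:\mathbb R^3\to\mathbb R^3$ has components
\begin{equation}\label{G}
G_1(x)=\frac12\log_2^+\frac{x_3}{x_2},\qquad
G_2(x)=\frac{x_2}{D_{G_1(x)}},\qquad
G_3(x)=\frac{x_1-G_2(x)h^{2G_1(x)}}{h}.
\end{equation}
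We set $G=0$ wherever a denominator vanishes. Define also
\[
s:=\big(\sigma^2h+\gamma^2h^{2H},\ \gamma^2D_H,\ 2^{2H}\gamma^2D_H\big)^\top,
\qquad \cH:=(1,h^2,h^2,4h^2)^\top.
\]
In this notation, the quantities of \cite[(3.4)--(3.8)]{CFS} read
\begin{equation}\label{Sigma}
U_\infty=\begin{pmatrix}0\\s\end{pmatrix}+\E[\theta_1^2]\,\cH,\qquad
\Sigma=\Var(\theta_1^2)\,\cH\cH^\top,
\end{equation}
and $J$ is the Jacobian matrix of $u\mapsto G(Qu)$ at $U_\infty$.

The following lemma shows that, once $Q$ is applied, the statistics of a single
subject have a deterministic limit.

\begin{lem}\label{lln}
For each $i$, $\ QU^i_n\xrightarrow{\PP}s$ and
$\widehat\theta_i\xrightarrow{\PP}\theta_i$ as $n\to\infty$.
\end{lem}

We can now state the main result, whose second part contains
\cite[Theorem~1]{CFS}.

\begin{theor}\label{main}
Let $H\in(\frac12,1)$.
\begin{enumerate}
\item[(i)] For every fixed $N\ge1$ and every law of the random effects,
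$\widehat\Theta_{n,N}\xrightarrow{\PP}\Theta$ as $n\to\infty$.
\item[(ii)] Under (A1), the matrix $\mathcal C:=J\Sigma J^\top$ is zero, and
\[
\sqrt N\,\big(\widehat\Theta_{n,N}-\Theta\big)\xrightarrow{d}
\mathcal N(0,\mathcal C)\qquad\text{sequentially}.
\]
With $r:=(2^{-2H}q_3-q_2)/(2\ln2)$, the rows of $J$ are
\begin{equation}\label{J}
J_1=\frac{r}{\gamma^2D_H},\qquad
J_2=\frac{q_2}{D_H}-\frac{D_H'}{D_H^2}\,r,\qquad
J_3=\frac{q_1}{h}-h^{2H-1}\Big(J_2+\frac{2\ln h}{D_H}\,r\Big).
\end{equation}
\end{enumerate}
\end{theor}

\begin{rem}
The entries of \eqref{J} are the twelve derivatives listed in
\cite[Theorem~1]{CFS}. The degeneracy can be checked directly on that list. For
instance,
\[
J_1\cH=\frac{h^2(1-4\cdot2^{-2H})+0-h^2+4h^2\,2^{-2H}}{2\ln2\;\gamma^2D_H}=0.
\]
In particular, \eqref{goal} does not provide confidence regions. By (i), a
nondegenerate sequential limit would require a normalization that grows with $n$.
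\end{rem}

In some arguments of \cite{CFS}, the sequential regime is implemented by taking
$n=N^2$. The next result covers this reading too.

\begin{prop}\label{joint}
Let $H\in(\frac12,1)$ and $\E[\phi_1^2]<\infty$. Along any sequence of pairs
$(n,N)$ with $n\to\infty$, we have $\widehat\Theta_{n,N}\xrightarrow{\PP}\Theta$,
and
\[
\sqrt N\,\big(\widehat\Theta_{n,N}-\Theta\big)\xrightarrow{\PP}0
\quad\Longleftrightarrow\quad Nn^{4H-4}\to0.
\]
In particular, for $H<\frac34$ it is enough that $n\ge N$.
\end{prop}

\subsection{Estimation of the random effects distribution function}

Let $T_m(x)=\cos(m\arccos x)$, let $x_j=\cos\frac{(2j-1)\pi}{2m}$,
$1\le j\le m$, be its zeros, and let $\cL_1,\dots,\cL_m$ be the Lagrange basis
for these nodes. Write $I_mu:=\sum_ju(x_j)\cL_j$. The random effects are
estimated by $\widehat\phi_i:=\widehat\theta_i+\frac12\widehat\sigma^2$, where
$\widehat\sigma^2$ is the last component of $\widehat\Theta_{n,N}$. Let
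$\widehat F_N$ and $\bar F_N$ be the empirical distribution functions of
$(\widehat\phi_i)_{i\le N}$ and $(\phi_i)_{i\le N}$. The estimator of $F$ in
\cite{CFS} is $\widehat F_{m,n,N}:=I_m\widehat F_N$.

Theorem~\ref{main}(i) allows us to replace $\widehat F_N$ by $\bar F_N$. It then
remains to control the interpolation of a single step.

\begin{lem}\label{step}
For $x,y\in[-1,1]$, let
$R_m(x,y):=\sum_j\one_{\{y\le x_j\}}\cL_j(x)-\one_{\{y\le x\}}$. With the
convention $1/0=\infty$,
\[
|R_m(x,y)|\le\min\Big(2,\frac1{m|x-y|}\Big).
\]
\end{lem}

The idea of its proof, that a partial sum of the $\cL_j(x)$ is bounded by the
term nearest to $x$, is classical; see the use of Wainerman's lemma in \cite{Xi}.

\begin{prop}\label{cdf}
Let $H\in(\frac12,1)$, assume (A2), and let $m=m_N\to\infty$.
\begin{enumerate}
\item[(i)] There is a sequence $n_N\to\infty$ such that
$\|\widehat F_{m,n_N,N}-F\|\to0$ almost surely.
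\item[(ii)] If $\sqrt N\,m^{-2}\log m\to0$, then for each $x\in[-1,1]$,
\[
\sqrt N\,\big(\widehat F_{m,n,N}(x)-F(x)\big)\xrightarrow{d}
\mathcal N\big(0,F(x)(1-F(x))\big)\qquad\text{sequentially}.
\]
\end{enumerate}
\end{prop}

\begin{rem}
These are Theorems~2 and~3 of \cite{CFS}. The condition in (ii) is the one used
in the proof of Theorem~3 there; the printed statement has $N^{-1/2}$ in place of
$\sqrt N$. We do not revisit the other results of \cite{CFS} on
$\widehat F_{m,n,N}$.
\end{rem}

\section{Conclusion}\label{concl}

The sequential limit theorem for $\widehat\Theta_{n,N}$ follows from two facts:
$Q\cH=0$ and $\rho(k)\to0$. It thus holds on the whole long memory range
$H\in(\frac12,1)$, and its limit law is the point mass at zero. At the scale
$\sqrt N$, the value of $H$ determines only how fast $N$ may grow with $n$ before
the bias becomes visible.

\section{Proofs of main results}\label{proofs}

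\subsection{Proof of Lemma \ref{lln}}\label{pf1}

We drop the index $i$ and write $\overline W:=\frac1n\sum_{k=0}^{n-1}W_k$. If
$(W_k)$ is stationary and square integrable with $\Cov(W_0,W_k)\to0$, then
\begin{equation}\label{cesaro}
\Var\big(\overline W\big)\le\frac2n\sum_{k=0}^{n-1}|\Cov(W_0,W_k)|\longrightarrow0.
\end{equation}
Since $\Delta Y_k=h\theta+e_k$, we have $\widehat\theta=\theta+\overline e/h$.
The statistics $\xi_n$, $\eta_n$, $\zeta_n$ are the averages of
$(ah\theta+\alpha_k)(ah\theta+\beta_k)$, where $(a,\alpha_k,\beta_k)$ is,
respectively,
\[
(1,\ e_k,\ e_k),\qquad(1,\ e_k,\ e_{k+1}),\qquad
(2,\ e_k+e_{k+1},\ e_{k+2}+e_{k+3}).
\]
The corresponding component of $QU_n$ is obtained by subtracting
$a^2h^2\widehat\theta^{\,2}$. The terms in $\theta^2$ cancel, leaving
\begin{equation}\label{key}
\overline{\alpha\beta}-a^2(\overline e)^2
+ah\theta\,\big(\overline\alpha+\overline\beta-2a\overline e\big).
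\end{equation}
By \eqref{rho}, the covariance of $\alpha_0$ or $\beta_0$ with $\alpha_k$ or
$\beta_k$ tends to zero as $k\to\infty$. By Isserlis' formula
(Theorem~\ref{iss}), so does
\[
\Cov(\alpha_0\beta_0,\alpha_k\beta_k)
=\E[\alpha_0\alpha_k]\,\E[\beta_0\beta_k]+\E[\alpha_0\beta_k]\,\E[\beta_0\alpha_k].
\]
Thus \eqref{cesaro} gives $\overline e,\overline\alpha,\overline\beta\to0$ and
$\overline{\alpha\beta}\to\E[\alpha_0\beta_0]$ in $L^2$. As $\theta$ is a finite
random variable, \eqref{key} tends to $\E[\alpha_0\beta_0]$ in probability, and
$\widehat\theta\xrightarrow{\PP}\theta$. The three values of
$\E[\alpha_0\beta_0]$ are $v(h)$ and the values of \eqref{adj} at $t=h$ and
$t=2h$. These are the components of $s$. \qed

\subsection{Proof of Theorem \ref{main}}\label{pf2}

We have $D_H>0$, $s_2=\gamma^2D_H>0$ and $s_3/s_2=2^{2H}$. So \eqref{G} shows
that $G$ is smooth near $s$ and that $G(s)=\Theta$. For fixed $N$,
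Lemma~\ref{lln} gives
\[
\widehat\Theta_{n,N}=G\Big(\frac1N\sum_{i=1}^NQU^i_n\Big)
\xrightarrow{\PP}G(s)=\Theta\qquad\text{as }n\to\infty,
\]
which is (i). Hence $\sqrt N(\widehat\Theta_{n,N}-\Theta)\xrightarrow{\PP}0$ for
each $N$, and the sequential limit is the point mass at zero.

Next, $Q\cH=0$. By \eqref{Sigma}, this gives $QU_\infty=s$ and $Q\Sigma=0$.
Therefore $J=G'(s)Q$ and
\[
\mathcal C=G'(s)\,Q\Sigma\,J^\top=0,
\]
so $\mathcal N(0,\mathcal C)$ is that same point mass. Finally, the differentials
of \eqref{G} at $s$ are
\[
dG_1=\frac{2^{-2H}dx_3-dx_2}{2\ln2\;\gamma^2D_H},\quad
dG_2=\frac{dx_2-\gamma^2D_H'\,dG_1}{D_H},\quad
dG_3=\frac{dx_1}{h}-h^{2H-1}\big(dG_2+2\gamma^2\ln h\;dG_1\big),
\]
and replacing each $dx_l$ by $q_l$ yields \eqref{J}. \qed

\subsection{Proof of Proposition \ref{joint}}

The variable $\overline e=M_{nh}/n$ is centered Gaussian with variance
\[
b_n:=n^{-2}v(nh)\sim\gamma^2h^{2H}n^{2H-2},
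\]
so $\E[(\overline e)^4]=3b_n^2\to0$. Since $\theta$ is square integrable and
independent of $M$, all three terms of \eqref{key} now converge in $L^2$ to
constants. Hence $\delta_n:=\E|QU^1_n-\E[QU^1_n]|^2\to0$. Taking expectations in
\eqref{key} gives $\E[QU^1_n]=s-b_nw$, where $w:=(1,1,4)^\top$. The subjects are
independent and identically distributed, so for every $N$
\[
\E\,\Big|\sqrt N\,(Q\bar U_{n,N}-s)+\sqrt N\,b_nw\Big|^2=\delta_n\longrightarrow0.
\]
Consequently $Q\bar U_{n,N}\xrightarrow{\PP}s$, and
$\sqrt N(Q\bar U_{n,N}-s)\xrightarrow{\PP}0$ if and only if $Nb_n^2\to0$.

Regard $s$ as a smooth function of $\Theta\in(\frac12,1)\times(0,\infty)^2$.
Differentiating $G(s(\Theta))=\Theta$ shows that $G'(s)$ is invertible. Thus
$c|x-s|\le|G(x)-\Theta|\le C|x-s|$ for $x$ near $s$, with constants $c,C>0$. These
inequalities apply to $x=Q\bar U_{n,N}$ with probability tending to one, and both
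assertions follow. \qed

\subsection{Proof of Lemma \ref{step}}

Since $\sum_j\cL_j=1$, the quantity $R_m(x,y)$ equals $\sum_{x_j\ge y}\cL_j(x)$
if $y>x$, and $-\sum_{x_j<y}\cL_j(x)$ if $y\le x$. In either case the sum runs
over consecutive nodes lying strictly on one side of $x$, at distance at least
$|x-y|$ from it. We may suppose that it is not empty. For these nodes,
\[
\cL_j(x)=\frac{T_m(x)}{T_m'(x_j)(x-x_j)}=(-1)^{j-1}\frac{T_m(x)}m\,\psi(x_j),
\qquad \psi(z):=\frac{\sqrt{1-z^2}}{x-z}.
\]
On $(-1,1)\setminus\{x\}$, the function $\psi$ has the sign of $x-z$, and
$\psi'(z)=(1-xz)(1-z^2)^{-1/2}(x-z)^{-2}>0$. So $|\psi(z)|$ decreases as $z$
moves away from $x$. The sum is therefore alternating with nonincreasing moduli,
and is bounded by $|\cL_j(x)|$ for its node nearest to $x$. This is at most
$1/(m|x-y|)$ by the last display, and at most $2$ by Theorem~\ref{cheb}(a). \qed

\subsection{Proof of Proposition \ref{cdf}}

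Fix $N$. By Lemma~\ref{lln} and Theorem~\ref{main}(i),
$\widehat\phi_i\xrightarrow{\PP}\phi_i$ for $i\le N$. Almost surely no $\phi_i$
is a node, so $\PP(\widehat F_{m,n,N}\ne I_m\bar F_N)\to0$ as $n\to\infty$.
Choose $n_N\ge N$ for which this probability is at most $N^{-2}$. By the
Borel--Cantelli lemma, almost surely $\widehat F_{m,n_N,N}=I_m\bar F_N$ for all
large $N$. It thus suffices to prove both assertions for $I_m\bar F_N$. We use
the identity
\begin{equation}\label{R}
I_m\bar F_N(x)-\bar F_N(x)=\frac1N\sum_{i=1}^NR_m(x,\phi_i).
\end{equation}

(i) The proportion of the $\phi_i$ in $(x-m^{-1/2},x+m^{-1/2}]$ is at most
$2\|f\|m^{-1/2}+2\|\bar F_N-F\|$. Lemma~\ref{step} bounds their terms in
\eqref{R} by $2$, and the others by $m^{-1/2}$. Hence
\[
\|I_m\bar F_N-F\|\le(1+4\|f\|)\,m^{-1/2}+5\,\|\bar F_N-F\|,
\]
which tends to zero almost surely by the Glivenko--Cantelli theorem.

(ii) Multiply \eqref{R} by $\sqrt N$. The mean is $\sqrt N(I_mF(x)-F(x))$, which
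tends to zero by Theorem~\ref{cheb}(b). By Lemma~\ref{step}, the variance is at
most
\[
\E\big[R_m(x,\phi_1)^2\big]\le
\|f\|\int_{\mathbb R}\min\big(4,(mt)^{-2}\big)\,dt=\frac{8\|f\|}{m}\longrightarrow0.
\]
So $\sqrt N(I_m\bar F_N(x)-\bar F_N(x))\to0$ in $L^2$. The assertion follows from
the central limit theorem for the binomial variable $N\bar F_N(x)$. \qed

\appendix
\section{Appendix}

Only the first of the following classical results is used for
Theorem~\ref{main}.

\begin{theorem}[Isserlis' formula \cite{Is}]\label{iss}
For a centered Gaussian vector $(Z_1,Z_2,Z_3,Z_4)$, possibly degenerate,
\[
\E[Z_1Z_2Z_3Z_4]=\E[Z_1Z_2]\,\E[Z_3Z_4]+\E[Z_1Z_3]\,\E[Z_2Z_4]
+\E[Z_1Z_4]\,\E[Z_2Z_3].
\]
\end{theorem}

\begin{theorem}[Interpolation at the zeros of $T_m$; see \cite{MH,Ri}]\label{cheb}\
\begin{enumerate}
\item[(a)] $\cL_j=\frac1m\big(1+2\sum_{l=1}^{m-1}T_l(x_j)\,T_l\big)$. In
particular, $\|\cL_j\|\le2$.
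\item[(b)] If $u\in C^2([-1,1])$, then $\|I_mu-u\|=O(m^{-2}\log m)$ as
$m\to\infty$.
\end{enumerate}
\end{theorem}

Part (a) is the discrete orthogonality of the Chebyshev polynomials. Part (b)
combines Jackson's theorem with the bound $O(\log m)$ for the Lebesgue constant.

\begin{thebibliography}{99}

\bibitem{CFS} N.~Chebli, H.~Fathallah and Y.~Slaoui. Hybrid estimation for a
mixed fractional Black--Scholes model with random effects from discrete time
observations. arXiv:2508.07936, 2025.

\bibitem{Ch} P.~Cheridito. Mixed fractional Brownian motion.
\emph{Bernoulli}, 7:913--934, 2001.

\bibitem{HS} S.~Helali and Y.~Slaoui. Estimation of a distribution function using
Lagrange polynomials with Tchebychev--Gauss points.
\emph{Statistics and Its Interface}, 13:399--410, 2020.

\bibitem{Ho} J.~R.~M.~Hosking. Asymptotic distributions of the sample mean,
autocovariances, and autocorrelations of long-memory time series.
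\emph{Journal of Econometrics}, 73:261--284, 1996.

\bibitem{Is} L.~Isserlis. On a formula for the product-moment coefficient of any
order of a normal frequency distribution in any number of variables.
\emph{Biometrika}, 12:134--139, 1918.

\bibitem{KLMR} A.~Kukush, S.~Lohvinenko, Y.~Mishura and K.~Ralchenko. Two
approaches to consistent estimation of parameters of mixed fractional Brownian
motion with trend. \emph{Statistical Inference for Stochastic Processes},
25:159--187, 2022.

\bibitem{MH} J.~C.~Mason and D.~C.~Handscomb. \emph{Chebyshev Polynomials}.
Chapman \& Hall/CRC, 2003.

\bibitem{OY} R.~Okui and T.~Yanagi. Panel data analysis with heterogeneous
dynamics. \emph{Journal of Econometrics}, 212:451--475, 2019.

\bibitem{RY} K.~Ralchenko and M.~Yakovliev. Asymptotic normality of parameter
estimators for mixed fractional Brownian motion with trend.
\emph{Austrian Journal of Statistics}, 52:127--148, 2023.

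\bibitem{Ri} T.~J.~Rivlin. \emph{An Introduction to the Approximation of
Functions}. Dover, 1981.

\bibitem{Xi} S.~Xiang. On interpolation approximation: convergence rates for
polynomial interpolation for functions of limited regularity. arXiv:1411.7746.

\end{thebibliography}

\end{document}
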